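# Node and Edge Hypergraph Centrality with Increasing Nonlinearities: Well-Posedness and Almost-Linear-Time Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

The node and edge centrality of Tudisco and Higham scores the nodes and hyperedges of a hypergraph through four nonlinear functions chosen by the user. Their theory covers power functions. We treat arbitrary positive, continuous, strictly increasing functions, with scores normalized to have maximum one. Let $\rho$ be the product of their largest slopes on logarithmic axes. If $\rho\le1$, the centrality exists and is unique on every connected weighted hypergraph. If $\rho>1$ and the two outer functions are unbounded, uniqueness fails on a weighted hypergraph with three nodes.

Our main result is that $\rho\le1$ also yields an almost-linear-time algorithm. It needs only evaluations of the four functions and bounds on their slopes. For a connected hypergraph with $M$ incidences and weights in $[1/U,U]$, it satisfies every centrality equation to relative error $\varepsilon$ in an expected $M^{1+o(1)}\log^{O(1)}(U/\varepsilon)$ real operations. No homogeneity or smoothness is required, and the bound does not depend on a spectral gap, the diameter, or the size of the smallest score.

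## 1 Introduction

Many data sets record interactions among groups rather than pairs, and are naturally stored as hypergraphs. Tudisco and Higham [1] proposed ranking the nodes and hyperedges of such data together: a node is important if it belongs to important hyperedges, and conversely. Four functions specify how importance passes between the two sides. This freedom raises two questions:

1. Which choices of the functions define a unique centrality, whatever the data?
2. When the centrality is well defined, can it be computed at roughly the cost of reading the data?

The existence and uniqueness theorem in [1] rests on multihomogeneous Perron–Frobenius theory [2]. A homogeneous function of one variable is a multiple of a power, so the theorem does not cover saturation, diminishing returns or kinks. Lawson, Donovan and Lefevre [3] have asked for a theory beyond its hypotheses. The algorithm in [1] is a power method. It can be very slow at the critical value $\rho=1$, where the "linear" and "max" models of [1] both lie.

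Faster methods are known in special cases. Ahmadinejad, Jambulapati, Saberi and Sidford [4] compute Perron vectors of matrices in almost-linear time, with a normwise guarantee and polylogarithmic dependence on their condition numbers. For power functions the model corresponds to a $p\to q$ matrix norm. Objois and Vladu [5] approximate this norm in time $\widetilde O(M/\varepsilon)$, and Pirazzini and Spielman [6] in time $\widetilde O(M^{3/2}\log(1/\varepsilon))$. For linear systems in symmetric diagonally dominant M-matrices, Farfan, Ghadiri and Yang [8], building on [7], obtain relative accuracy in every entry in almost-linear time.

For general nonlinearities we know of no earlier bound polynomial in the input size and $\log(1/\varepsilon)$. Such a bound for all order-preserving nonexpansive maps, the usual setting of nonlinear Perron–Frobenius theory, would solve simple stochastic games [9] in polynomial time.

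In this work we answer both questions for positive, continuous, strictly increasing functions, with scores normalized to have maximum one. Theorem 2.1 shows that one inequality, $\rho\le1$, ensures well-posedness on all connected weighted hypergraphs. It is also necessary when the outer functions are unbounded. Theorem 2.2, our main result, shows that under this inequality every equation of the model can be satisfied to high relative accuracy in an almost-linear expected number of real operations. The functions may be black boxes, provided that bounds on their slopes are given.

The *Results and Discussion* section §2 contains the statements, the algorithm and examples. The proofs are in the *Methods* section §4.

## 2 Results and Discussion

### 2.1 Notation and motivation

Let $H=(V,E)$ be a connected hypergraph with $n$ nodes and $m\ge1$ nonempty hyperedges. Its $n\times m$ incidence matrix $B$ has $M$ nonzero entries. The diagonal matrices $N$ and $W$ hold positive node weights $\nu(i)$ and hyperedge weights $w(e)$. Scalar functions act on vectors entrywise.

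We call
$$f,\varphi:(0,1]\to(0,\infty),\qquad g,\psi:(0,\infty)\to(0,\infty)$$
*admissible* if they are continuous and strictly increasing. The centrality problem of [1] asks for positive $x\in\mathbb R^n$, $y\in\mathbb R^m$, $\lambda$ and $\mu$ with
$$
\lambda x=g\big(BWf(y)\big),\qquad \mu y=\psi\big(B^\top N\varphi(x)\big),\qquad \max_i x_i=\max_e y_e=1. \tag{1}
$$
Without homogeneity the normalization is part of the model. We use the maximum throughout.

An *$\varepsilon$-solution* consists of positive $x,y,\lambda,\mu$, with $\max x=\max y=1$, such that in each of the other $n+m$ scalar equations the ratio of the two sides lies in $[e^{-\varepsilon},e^{\varepsilon}]$.

Relative accuracy matters because scores are used for ranking. On a clique with a long pendant path, for example, the linear scores decay geometrically along the path. A normwise error bound then says nothing about the order of most nodes.

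### 2.2 Existence and uniqueness without homogeneity

Define the *degree* of a positive, strictly increasing function $\chi$ by
$$
\deg\chi=\sup_{s<t}\frac{\log\chi(t)-\log\chi(s)}{\log t-\log s}\in(0,\infty],
$$
where $s,t$ range over its domain. Let $\alpha,\beta,\gamma,\delta$ be the degrees of $f,g,\varphi,\psi$, and put $\rho=\alpha\beta\gamma\delta$. For powers this is the coefficient used in [1].

**Theorem 2.1.** *Let $f,g,\varphi,\psi$ be admissible.*

*(a) If $\rho\le1$, then (1) has exactly one solution on every connected weighted hypergraph. The nonlinear power method of [1], run with the maximum norm, converges to it from every normalized positive start.*

*(b) If $\rho>1$ and $g,\psi$ are unbounded, then the hypergraph with hyperedges $\{1\},\{1,2\},\{2,3\}$ has positive weights for which (1) has at least two solutions.*

Part (a) adapts the standard projective-metric argument for subhomogeneous maps [10, 11]. Part (b) shows that this argument loses nothing when $g$ and $\psi$ are unbounded. Some such hypothesis is needed: if $g$ takes values in $(1,2)$, all node scores exceed $1/2$, and the slope of $\varphi$ below $1/2$ is irrelevant.

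### 2.3 Computation in almost-linear time

An *operation* is a real arithmetic operation or comparison, a uniform random draw, or an evaluation of $\exp$, $\log$ or one of the four functions.

**Theorem 2.2.** *Let $f,g,\varphi,\psi$ be admissible, and suppose that upper bounds on their degrees are given, with product at most one. There is a randomized algorithm with the following guarantee. On a connected hypergraph with $M$ incidences and weights in $[1/U,U]$, where $U\ge2$, and for any $\varepsilon\in(0,1/2)$, it returns an $\varepsilon$-solution of (1). The expected number of operations is*
$$M^{1+o(1)}\log^{O(1)}(U/\varepsilon).$$
*If $\rho<1$, every returned node and hyperedge score is within a factor $\exp\big(O(\varepsilon/(1-\rho))\big)$ of the exact score. The hidden constants depend only on the largest of the four degree bounds.*

When $\rho$ is bounded away from one, the power method is already fast. Theorem 2.2 replaces its dependence on $1/(1-\rho)$ by a polylogarithmic one, and it includes $\rho=1$. At $\rho=1$ the guarantee concerns the residual. As for matrix eigenvectors, the distance to the exact solution then depends on the conditioning of the instance.

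### 2.4 The algorithm

Regard nodes and hyperedges alike as *vertices* of the bipartite incidence graph, and incidences as its *links*. After a small regularization, and for fixed $\lambda,\mu$, a change of variables turns the first two equations of (1) into the *balance equation*
$$
R_i(u)=\sigma_i(u_i),\qquad\text{where}\quad R_i(u)=\sum_{j\sim i}c_{ij}\,e^{\theta_j(u_j-u_i)}. \tag{2}
$$
Here $c_{ij}=c_{ji}>0$, and $\theta_i$ equals a number $\theta\in(0,1)$ on one side and $1-\theta$ on the other. The unknown nonlinearities are confined to the scalar functions $\sigma_i$, and the condition $\rho\le1$ makes these increasing. Equation (2) is then the optimality condition of a convex program in the variables $e^{u_i}$. For powers, this convexity is also used in [6].

When $u$ is restricted to a short interval, or *window*, we solve the program by a few minimum cost flows. The step combines iterative refinement [12] with box constraints, as used for matrix scaling in [13].

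The solution may, however, spread over as many windows as there are vertices. Following [7, 8], we therefore work from the highest level downwards and *freeze* each value once it is known. To keep the total cost almost linear, we must discard the vertices far below a window before their values are known. We call this *screening*.

For a linear system, one matrix governs decay at every level [8]. Here the decay changes with the level, and high values can appear far from every frozen vertex. Lemma 4.5 locates these places with one window problem. It then controls the nonlinear solution from both sides by a linear operator built for that level. Screening is applied recursively, in the way that approximate distances are used for exact shortest paths in [14].

> **Algorithm 1.** $\mathrm{Sweep}(\tau,\Delta,S)$
>
> **Input:** a level $\tau$, a power of two $\Delta$, and a set $S$ of unfrozen vertices. The frozen set $F$ and its values are global. The logarithmic parameter $K$ is fixed in §4.2.
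>
> 1. If $S$ is empty, return.
> 2. Screen $S$ at level $\tau-4K\Delta$ with height $4K\Delta+1$, obtaining $S'\subseteq S$ (Lemma 4.5).
> 3. If $\Delta=1$, solve the window problem on $S'$ in $[\tau-K,\tau+1]$ with the frozen values prescribed (Lemma 4.2). Freeze each vertex whose computed value is at least $\tau-1$.
> 4. Otherwise, run $\mathrm{Sweep}(\tau,\Delta/2,S')$ and then $\mathrm{Sweep}(\tau-\Delta/2,\Delta/2,S'\setminus F)$.

Two nested bisections around this procedure determine $\lambda$ and $\mu$.

### 2.5 Illustrative examples

- **The models of [1].** The linear model has $\rho=1$. So does the max model, in which $f=g=\mathrm{id}$, $\varphi(t)=t^{10}$ and $\psi(t)=t^{1/10}$.
- **Diminishing returns.** An admissible concave function has degree at most one. Theorems 2.1(a) and 2.2 therefore cover any four such functions, for instance $\tanh t$, $t/(1+t)$, $\log(1+t)$ and $\min\{t,(1+t)/2\}$.
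- **Other soft maxima.** Let $f=g=\mathrm{id}$ and $\psi=\varphi^{-1}$, where $\varphi$ is an increasing bijection of $(0,\infty)$. Then $\rho>1$ unless $\varphi$ is a multiple of a power on $(0,1]$. For example, $\varphi(t)=e^t-1$ gives $\rho=e/(e-1)$, so this soft maximum does not always define a unique centrality.

## 3 Conclusion

For admissible functions with $g$ and $\psi$ unbounded, problem (1) is well posed on all connected weighted hypergraphs exactly when $\rho\le1$. Every such model can be solved to a small relative residual in each equation in almost-linear time. Within this class, a user may choose the nonlinearities on modelling grounds, subject to one inequality.

The running time is an asymptotic operation count and relies on flow algorithms that are not yet practical. The log-exp model of [1] is not covered, because its function $\varphi=\log$ is not positive.

## 4 Methods

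We may assume that all four functions equal $1$ at $1$. Indeed, replace $f(t)$ by $f(t)/f(1)$ and $g(t)$ by $g(f(1)t)/g(f(1))$, and treat $\varphi,\psi$ likewise. This preserves the degrees and only rescales $\lambda$ and $\mu$.

### 4.1 Proof of Theorem 2.1

**Part (a).** Let $x,x'$ be positive vectors with maximum one, and put $p=\log x-\log x'$. Then $\min p\le0\le\max p$. Monotonicity and the definition of degree give
$$
\gamma\delta\min p\le \log\frac{\psi(B^\top N\varphi(x))_e}{\psi(B^\top N\varphi(x'))_e}\le\gamma\delta\max p. \tag{3}
$$
Since the functions are strictly increasing, equality on the right forces $p_i=\max p$ for all $i\in e$. The same statements hold for the other equation, with $q=\log y-\log y'$ and the constant $\alpha\beta$.

Write $\operatorname{osc}p=\max p-\min p$. Identify normalized vectors with their logarithms modulo constants, and use the norm
$$\max\{\sqrt{\gamma\delta}\operatorname{osc}p,\ \sqrt{\alpha\beta}\operatorname{osc}q\}.$$
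By (3), the map $T$ given by the normalized right-hand sides of (1) is $\sqrt\rho$-Lipschitz. For $\rho<1$, Banach's theorem gives existence and uniqueness.

Let $\rho=1$, and replace $g$ by $g^t$ with $0<t<1$. The resulting solution satisfies, whenever $i\in e$,
$$
x_i\ge\Big(\frac{w(e)y_e^\alpha}{\sum_{e'}w(e')}\Big)^\beta,\qquad y_e\ge\Big(\frac{\nu(i)x_i^\gamma}{\sum_j\nu(j)}\Big)^\delta .
$$
Some score equals one, so connectivity gives a positive lower bound on all scores that is independent of $t$. A limit point as $t\uparrow1$ solves (1).

For two solutions, (3) gives $\operatorname{osc}q\le\gamma\delta\operatorname{osc}p\le\operatorname{osc}q$. The middle term of (3) is $q_e$ plus a constant, so it attains the upper bound wherever $q$ is maximal. Thus a hyperedge maximizing $q$ contains only nodes maximizing $p$. Symmetrically, a node maximizing $p$ lies only in hyperedges maximizing $q$. By connectivity $p$ and $q$ are constant, and hence zero.

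In these coordinates the power method of [1] is $z\mapsto(z+T(z))/2$. For a nonexpansive map of a finite-dimensional normed space that has a fixed point, this iteration converges to a fixed point [15].

**Part (b).** Write $\hat\chi(u)=\log\chi(e^u)$. If $0<d<\deg\chi$, some compact interval in the interior of the domain of $\hat\chi$ has average slope above $d$. For every sufficiently small $l$, so does one of its subintervals of length $l$. To see this, cut it into pieces of length $l$ and a remainder, whose contribution tends to zero by continuity.

Choose four such numbers $d$ with product one. We can then successively choose short intervals $J_1,J_2,J_3,J_4$ for $\hat\varphi,\hat\psi,\hat f,\hat g$, with $J_1,J_3\subset(-\infty,0)$ and
$$
|J_2|=|\hat\varphi(J_1)|,\quad |J_3|=|\hat\psi(J_2)|,\quad |J_4|=|\hat f(J_3)|,\quad |\hat g(J_4)|>|J_1|.
$$
Define $\nu_1,\mu_0,w_1$ by
$$
\log\nu_1+\hat\varphi(J_1)=J_2,\qquad \hat\psi(J_2)-\log\mu_0=J_3,\qquad \log w_1+\hat f(J_3)=J_4 .
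$$
Choose $\lambda_0$ so that $\hat g(J_4)-\log\lambda_0$ contains $J_1=[\log t_1,\log t_2]$ in its interior. The numbers $\lambda_0$ and $\mu_0$ exceed some values of $g$ and $\psi$, respectively. These functions are continuous and unbounded, so $\lambda_0=g(w_3)$ and $\mu_0=\psi(\nu_3)$ for some $w_3,\nu_3>0$.

Give the nodes weights $(\nu_1,\eta,\nu_3)$ and the hyperedges weights $(w_1,\eta,w_3)$. We seek solutions with $x_2=y_3=1$. Extend the four functions continuously to $0$. For $(x_1,y_2)\in[0,t_2]\times[0,1]$, four of the six equations define
$$
\lambda=g(w_3+\eta f(y_2)),\quad x_3=\frac{g(w_3)}\lambda,\quad \mu=\psi(\nu_3\varphi(x_3)+\eta),\quad y_1=\frac{\psi(\nu_1\varphi(x_1))}\mu .
$$
The remaining two are
$$
y_2=\frac{\psi(\nu_1\varphi(x_1)+\eta)}\mu,\qquad x_1=\frac{g(w_1f(y_1)+\eta f(y_2))}\lambda .
$$
At $\eta=0$, both $y_1$ and the first right-hand side lie in $[0,1)$. The second right-hand side is nonnegative at $x_1=0$, below $t_1$ at $x_1=t_1$, and above $t_2$ at $x_1=t_2$. These properties persist for small $\eta>0$.

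The Poincaré–Miranda theorem now gives one solution with $x_1<t_1$ and another with $x_1>t_1$. In both, $y_2>0$, hence $x_1>0$, and all scores lie in $(0,1]$. ∎

### 4.2 The balance equation

We use two known algorithms.

**Fact A.** *A sum of convex piecewise linear functions, each depending on one variable $t_i$ or one difference $t_i-t_j$, can be minimized over a box in expected time $P^{1+o(1)}k^{O(1)}$. Here $P$ counts the variables and pieces, and all slopes, breakpoints and bounds are $k$-bit integers.*

This problem is dual to a minimum cost flow with $O(P)$ arcs [16]. An optimal flow is found by [17, 18], and optimal potentials by shortest paths in its residual graph [19].

**Fact B** [20]. *A positive definite, symmetric diagonally dominant system with $P$ nonzeros can be solved to relative error $\epsilon$ in the energy norm in expected time $P\log^{O(1)}(2P)\log(1/\epsilon)$.*

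Consider (2) on a bipartite graph with $M$ links and no isolated vertices. Put $\vartheta=\min\{\theta,1-\theta\}$. Hidden constants may depend on $\vartheta$.

**Proposition 4.1.** *Let $L$ be given, larger than a suitable constant. Assume that:*

- *$2M\le e^L$ and $|\log c_{ij}|\le L$;*
- *the difference quotients of each $\log\sigma_i:\mathbb R\to\mathbb R$ lie in $[e^{-L},e^L]$;*
- *(2) has a solution $u^*$ with $\|u^*\|_\infty\le e^L$, with $|\log R_i(u^*)|\le L$, and with $|u_i^*-u_j^*|\le L$ on links;*
- *for $|t|\le e^{2L}$, the value $\log\sigma_i(t)$ can be computed to error $2^{-k}$ in $(k+L)^{O(1)}$ operations.*

*Then, outside an event of probability at most $e^{-L}$, we can compute every entry of $u^*$ to error $e^{-L}$. The expected cost incurred outside that event is $M^{1+o(1)}L^{O(1)}$.*

The proof occupies §4.3–§4.5. Set
$$\kappa=e^{-2L},\qquad \epsilon_0=e^{-3L},\qquad K=14L.$$
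Replace $\log\sigma_i(t)$ by the median of itself and the two numbers $\kappa t\pm(L+1)$. Then $u^*$ remains a solution, and the difference quotients lie in $[\kappa,e^L]$. Every level used below has modulus $O(Le^L)\le1/\kappa$, so $|\log\sigma_i|\le L+2$ there.

Adding a constant to $u$ does not change $R(u)$. We may therefore shift levels, translating the arguments of the $\sigma_i$ accordingly.

Write $R_i^A$ for the sum in (2) restricted to neighbours in $A$. Call a computation on a set $S$ *fast* if its expected cost is $\operatorname{vol}(S)M^{o(1)}L^{O(1)}$, where $\operatorname{vol}(S)$ is the sum of the vertex degrees in $S$.

Finally, the function
$$
\Pi(\xi)=\sum_{\text{links }ij}c_{ij}\,\xi_i^{\theta_i}\xi_j^{\theta_j}\quad\text{is concave, and}\quad \partial_i\Pi(e^u)=\theta_iR_i(u). \tag{4}
$$

### 4.3 Window problems

Let $S$ and $F$ be disjoint, with prescribed values of $z$ on $F$. Write $\xi=e^z$. The *window problem* on $S$ in $[\ell,\ell']$ is to minimize
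$$
\mathcal E(\xi)=\sum_{i\in S}\theta_i\int_{e^\ell}^{\xi_i}\sigma_i(\log t)\,dt-\sum_{ij}c_{ij}\,\xi_i^{\theta_i}\xi_j^{\theta_j}
$$
subject to $\ell\le z_i\le\ell'$ on $S$. The second sum runs over links inside $S\cup F$ that meet $S$. The objective is strictly convex in $\xi$, and its minimizer satisfies, for $i\in S$,
$$
z_i>\ell\ \Rightarrow\ R_i^{S\cup F}(z)\ge\sigma_i(z_i),\qquad z_i<\ell'\ \Rightarrow\ R_i^{S\cup F}(z)\le\sigma_i(z_i). \tag{5}
$$

**Lemma 4.2.** *Suppose that $\ell'-\ell=O(L)$ and that the prescribed values at neighbours of $S$ are within $O(L)$ of $\ell'$. Then a feasible point within $\epsilon_0$ of the minimizer $z$ in every entry can be computed fast.*

*Proof.* Shift so that $\ell'=0$. We lower the floor of the window from $0$ to $\ell$ in $O(L)$ steps of size at most $1/10$.

Consecutive minimizers $z,z'$ differ by at most $1/10$ in each entry. Otherwise, after possibly exchanging them, $z-z'$ has a maximum above $1/10$ at some $i\in S$. Then $z_i$ is above its floor and $z_i'<0$. By (5),
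$$R_i^{S\cup F}(z)\ge\sigma_i(z_i)>\sigma_i(z_i')\ge R_i^{S\cup F}(z').$$
This is impossible, because $z_j-z_i\le z_j'-z_i'$ for every neighbour $j\in S\cup F$.

An approximation of one minimizer to error $1/10$ therefore confines the next to a known box $Q$ of feasible $\xi$. The two ends of each side of $Q$ have ratio at most $e^{2/5}<3/2$. It remains to minimize $\mathcal E$ over $Q$.

Fix a current point $\xi\in Q$. Write other points of $Q$ as $\xi_i(1+t_i)$, so that $|t_i|\le1/2$, and put $t=0$ on $F$. With $\omega_{ij}=c_{ij}\xi_i^{\theta_i}\xi_j^{\theta_j}$, the change in the objective is
$$
D(t)=\sum_{i\in S}\Psi_i(t_i)+\sum_{ij}\omega_{ij}\Big[1+\theta_it_i+\theta_jt_j-(1+t_i)^{\theta_i}(1+t_j)^{\theta_j}\Big].
$$
Here $\Psi_i$ is convex, with $\Psi_i(0)=0$ and
$$\Psi_i'(t)=\theta_i\xi_i\big[\sigma_i(\log(\xi_i(1+t)))-R_i^{S\cup F}(\log\xi)\big].$$

By the Cartwright–Field inequality [21], the gap between the weighted arithmetic and geometric means of numbers in $[1/2,3/2]$ is between $1/3$ and $1$ times their variance. Hence the model
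$$
\mathcal M(t)=\sum_{i\in S}\Psi_i(t_i)+\sum_{ij}\omega_{ij}\theta_i\theta_j(t_i-t_j)^2
$$
satisfies $D(t)\le\mathcal M(t)$ and $\mathcal M(t/3)\le D(t)/3$.

Each term of $\mathcal M$ is a convex function $\Psi$ of one variable or one difference, with $\Psi(0)=0$. Replace it by the function $\widetilde\Psi$ with $\widetilde\Psi(0)=0$ and $\widetilde\Psi'(s)=\Psi'(\bar s)$, where $\bar s$ is $s$ rounded away from zero to the set $\{\pm2^{-j}:0\le j\le k\}$. This function is convex, has $O(k)$ linear pieces, and dominates $\Psi$. Since $|\bar s|\le2|s|$ unless $|s|<2^{-k}$, integration gives
$$\widetilde\Psi(s/2)\le\Psi(s)/2+2^{-k}e^{O(L)}.$$
The resulting model thus satisfies
$$
D(t)\le\widetilde{\mathcal M}(t),\qquad \widetilde{\mathcal M}(t/6)\le D(t)/6+2^{-k}e^{O(L)}.
$$
Moving to a minimizer of $\widetilde{\mathcal M}$ over $Q$ multiplies the optimality gap by at most $5/6$, up to an additive error $2^{-k}e^{O(L)}$.

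To apply Fact A, compute and round the slopes to multiples of $2^{-k}$, keeping them monotone. Round the bounds on $t$ towards zero in the same way, and scale to integers. This adds an error of the same order.

The initial gap is $e^{O(L)}$. On $Q$ we have $e^{-O(L)}\le\xi_i\le1$, and the slope bound $\kappa$ makes $\mathcal E$ strongly convex with modulus $e^{-O(L)}$. If $k$ is a large multiple of $L$, then $O(L)$ rounds give error at most $\epsilon_0$ in $z$. ∎

The next lemma limits the influence of the floor. Its proof is a discrete form of the argument of Brezis and Oswald [22].

**Lemma 4.3.** *Let $v$ be defined on a vertex set $A$. Suppose that $R_i^A(v)\ge\sigma_i(v_i)$ whenever $v_i>\max\{u_i^*,\ell\}$. Then $v_i\le u_i^*+\epsilon_0$ whenever $v_i\ge\ell+12L$.*

*Proof.* Put $v'=\max\{v,u^*\}$ on $A$ and $v'=u^*$ elsewhere. By (4),
$$
\sum_i\theta_i\big(R_i(v')-R_i(u^*)\big)\big(e^{v_i'}-e^{u_i^*}\big)\le0 .
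$$
Only indices with $v_i>u_i^*$ contribute. Those with $v_i\le\ell$ contribute at least $-e^{\ell+2L}$ in total.

For the others, $R_i(v')\ge R_i^A(v)\ge\sigma_i(v_i)$, so their terms are nonnegative. If one of them has $v_i>u_i^*+\epsilon_0$, its term is at least
$$\vartheta\cdot e^{-L}\kappa\epsilon_0\cdot e^{v_i}\epsilon_0/2=(\vartheta/2)\,e^{v_i-9L}.$$
This forces $v_i<\ell+12L$. ∎

### 4.4 Screening

Consider a symmetric operator on a vertex set $S$ of the form
$$
(\mathcal Lv)_i=k_iv_i+\sum_{j\sim i,\ j\in S}\omega_{ij}(v_i-v_j),\qquad e^{-O(L)}\le k_i,\omega_{ij}\le e^{O(L)}. \tag{6}
$$
Its inverse $G$ is symmetric and nonnegative, and $e^{-O(L)}\le G_{jj}\le e^{O(L)}$.

The operator obeys the maximum principle: if $\mathcal Lv\ge0$ on $\Omega\subseteq S$, and $v\ge0$ on the neighbours of $\Omega$ in $S\setminus\Omega$, then $v\ge0$ on $\Omega$. Applying this on $S\setminus\{j\}$ gives
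$$
\mathcal Lv\ge0\text{ on }S\quad\Longrightarrow\quad v_i\ge\frac{G_{ij}}{G_{jj}}\,v_j\ge0. \tag{7}
$$
Call $i$ and $j$ *$D$-close* if $G_{ij}\ge e^{-D}$. The values of such a $v$ at $D$-close vertices agree within a factor $e^{D+O(L)}$.

We record closeness in a sparse graph, using the exponential shifts of Miller, Peng and Xu [23]. The graph plays the role of the cover in [8].

**Lemma 4.4.** *For $D=O(L)$, we can construct fast a graph $\Gamma$ on $S$ with $O(L|S|)$ edges. Except with probability $e^{-3L}$, every $D$-close pair is at distance at most two in $\Gamma$, and every edge of $\Gamma$ joins $O(L^2)$-close vertices.*

*Proof.* Label the vertices $1,\dots,|S|$. Apply (7) to the columns of $G$. It shows that the rows of two $D$-close vertices agree entrywise within a factor $e^{D'}$, where $D'=O(L)$. Put $\Theta=2D'+4L$.

Draw independent standard exponential variables $E_l$, and set $b_l=e^{\Theta E_l}$. For each $i$, define a probability distribution on labels by
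$$\pi_i(l)=G_{il}b_l/(Gb)_i .$$
Three linear systems, with right-hand sides $(b_l)$, $(lb_l)$ and $(l^2b_l)$, give the first two moments of all these distributions. Let $l_i$ be the integer nearest to the computed mean of $\pi_i$. Join $i$ to $l_i$ if the computed value of $\sum_l\pi_i(l)(l-l_i)^2$ is at most $1/4$. Repeat the construction $O(L)$ times.

Except with probability $e^{-4L}$, all the $E_l$ are $O(L)$, so $1\le b_l\le e^{O(L^2)}$. We abandon the construction otherwise. Fact B with $\epsilon=e^{-O(L^2)}$ then gives the means and the tested quantities to error $1/8$.

If $i$ is joined to $l_i$, then $\pi_i(l_i)\ge1/2$. Hence $G_{il_i}b_{l_i}\ge G_{ii}/2$, and the two vertices are $O(L^2)$-close.

Now fix $i$. An exponential variable satisfies $\Pr(E\ge t+1)\ge e^{-1}\Pr(E\ge t)$ for all real $t$. Condition on all variables but $E_l$, apply this inequality, and sum over $l$. With probability at least $1/e$, one of the numbers $G_{il}b_l$ exceeds each of the others by a factor $e^\Theta$.

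In that case the same label $l$ leads by a factor $e^{4L}\ge16|S|^3$ in the row of every $j$ that is $D$-close to $i$. For these $j$, and for $j=i$, we have $\pi_j(l)\ge1-1/(16|S|^2)$, so $j$ is joined to $l$. After $O(L)$ repetitions this has occurred for every $i$, except with probability $e^{-4L}$. ∎

**Lemma 4.5** (screening at level $\tau$ with height $\Delta\ge1$). *Let $S$ and $F$ be disjoint. Suppose that $F\subseteq\{u^*\ge\tau\}\subseteq F\cup S$ and that $u^*\le\tau+\Delta$ on $S$. We can compute fast a set $S'\subseteq S$ such that, except with probability $e^{-3L}$,*
$$
S\cap\{u^*\ge\tau+K\}\ \subseteq\ S'\ \subseteq\ \{u^*\ge\tau-O(L^2\Delta)\}.
$$

*Proof.* Shift so that $\tau=0$.

**Seeds.** Let $z^\circ$ minimize the window problem on $S$ in $[-12L,0]$, with no prescribed vertices. Let $z$ be the approximation from Lemma 4.2. Let $Z$ consist of those $i\in S$ that have a neighbour in $F$ or satisfy $R_i^S(z)>e^\kappa\sigma_i(0)$.

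In the second case $R_i^S(z^\circ)>\sigma_i(0)$, since $2\epsilon_0\le\kappa$. Then $z_i^\circ=0$ by (5), and Lemma 4.3 applied to $z^\circ$ gives $u_i^*\ge-\epsilon_0$. In both cases, therefore,
$$u_i^*\ge-L\qquad(i\in Z). \tag{8}$$

**A linear comparison operator.** Define
$$
\Lambda_i=e^\kappa\max\{R_i^S(z),\sigma_i(0)\},\qquad \omega_{ij}=c_{ij}e^{\theta_iz_i+\theta_jz_j},\qquad k_i=\frac{e^{z_i}\big(\Lambda_i-R_i^S(z)\big)}{1-\theta_i}.
$$
These numbers satisfy the bounds in (6). Let $\mathcal L$ be the corresponding operator, and put $h=u^*-z$. Then $u^*\le h\le u^*+12L$, and $|h_i-h_j|\le13L$ on links. Substitution gives
$$
\sum_{j\sim i,\ j\in S}\omega_{ij}\frac{e^{\theta_j(h_j-h_i)}-1}{\theta_j}-k_i=\frac{e^{z_i}}{1-\theta_i}\big(R_i^S(u^*)-\Lambda_i\big). \tag{9}
$$
We shall use that $(e^{st}-1)/s$ is nondecreasing in $s>0$ for every real $t$.

Suppose that $h_i<0$. Then $u_i^*<0$, so $R_i^S(u^*)\le\sigma_i(0)\le\Lambda_i$. By (9),
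$$\sum_j\omega_{ij}\big(e^{\vartheta(h_j-h_i)}-1\big)\le\vartheta k_i\le k_i,$$
which says that $(\mathcal Le^{\vartheta h})_i\ge0$. Since also $\mathcal L\mathbf 1\ge0$, we obtain
$$
\mathcal Lv\ge0\text{ on }S,\qquad\text{where } v=\min\{e^{\vartheta h},1\}. \tag{10}
$$

Suppose instead that $i\notin Z$ and $h_i\ge13L$. Then $u_i^*\ge L$. Every neighbour of $i$ has $u^*\ge0$ and is not in $F$, so it lies in $S$. Thus $R_i^S(u^*)=\sigma_i(u_i^*)\ge e^{2\kappa}\sigma_i(0)\ge\Lambda_i$, and (9) gives
$$
(\mathcal Le^h)_i\le0\qquad(i\notin Z,\ h_i\ge13L). \tag{11}
$$

**High vertices are near seeds.** Fix $i\in S\setminus Z$ with $h_i\ge14L$, and put
$$\Omega=\{j\in S\setminus Z:\ 13L\le h_j<h_i+1\}.$$
Let $\Omega'$ consist of the neighbours of $\Omega$ in $S$ that lie in $Z$ or have $h_j\ge h_i+1$. Every other neighbour in $S\setminus\Omega$ has $h_j<13L$. By (11) and the maximum principle on $\Omega$,
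$$
e^{h_i}\le e^{13L}+\sum_{j\in\Omega'}e^{h_j}\frac{G_{ij}}{G_{jj}} .
$$
On $\Omega'$ we have $h_j\le h_i+14L$. Hence some $j\in\Omega'$ has $G_{ij}/G_{jj}\ge e^{-15L}/2$.

So, for a fixed $D=O(L)$, the vertex $i$ is $D$-close to a seed or to a vertex where $h$ is larger by at least one. Since $h\le\Delta+12L$, every vertex of $S$ with $u^*\ge K$ reaches $Z$ in at most $\Delta$ such steps.

**Output.** Build $\Gamma$ by Lemma 4.4, and let $S'$ be the set of vertices within distance $2\Delta$ of $Z$ in $\Gamma$. The preceding step gives the first inclusion.

By (8), $v\ge e^{-L}$ on $Z$. By (7) and (10), $\log v$ changes by $O(L^2)$ along each edge of $\Gamma$. Hence $h\ge-O(L^2\Delta)$ on $S'$. The second inclusion follows from $u^*\ge h-12L$. ∎

### 4.5 Proof of Proposition 4.1

Let $I(\tau)$ be the statement
$$\{u^*\ge\tau+1\}\subseteq F\subseteq\{u^*\ge\tau-1\}.$$
Assume for now that every screening succeeds. We prove two claims together by induction:

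- If $I(\tau)$ holds and $F\cup S\supseteq\{u^*\ge\tau-4K\Delta\}$, then $\mathrm{Sweep}(\tau,\Delta,S)$ establishes $I(\tau-\Delta)$.
- Each execution of step 3 that freezes a vertex increases the largest error $\zeta$ of the frozen values by at most $2\epsilon_0$.

There are at most $e^L$ such executions, so $\zeta\le2e^{-2L}\le e^{-L}$ throughout.

If $S$ is empty, the first claim is immediate. Otherwise the hypotheses of Lemma 4.5 hold in step 2, and it gives
$$F\cup S'\supseteq\{u^*\ge\tau-3K\Delta\}. \tag{12}$$
For $\Delta>1$, this supplies the inclusion required by both recursive calls.

Let $\Delta=1$, and let $z$ be the exact minimizer in step 3. We first show that $z\ge u^*-\zeta$ on $S'$. If not, $u^*-z$ attains its maximum over $S'\cup F$ at some $i\in S'$, and
$$\tau-K\le z_i<u_i^*<\tau+1.$$
By (12), all neighbours of $i$ lie in $S'\cup F$. Then (5) gives
$$R_i(z)\le\sigma_i(z_i)<\sigma_i(u_i^*)=R_i(u^*).$$
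But maximality gives $R_i(u^*)\le R_i(z)$, a contradiction.

For the reverse bound, apply Lemma 4.3 to $z-\zeta$ on $S'\cup F$, with $\ell=\tau-K$. Its hypothesis is vacuous on $F$ and follows from (5) on $S'$. It yields $z_i\le u_i^*+\zeta+\epsilon_0$ whenever $z_i\ge\tau-2$.

Thus each newly frozen value has error at most $\zeta+2\epsilon_0$. Every vertex with $u^*\ge\tau$ is now frozen, and every frozen vertex has $u^*\ge\tau-2$. This is $I(\tau-1)$, and both claims are proved.

Start with $F$ empty, $S$ the whole vertex set, $\tau=\lceil e^L\rceil$, and $\Delta$ the least power of two that is at least $2\tau+1$. At the end every vertex is frozen.

The recursion has depth $O(L)$. A vertex $i$ belongs to the output $S'$ of a call with parameters $(\tau,\Delta)$ only if
$$\tau-O(L^3\Delta)\le u_i^*\le\tau+1.$$
At a fixed depth the values of $\tau$ are at least $\Delta$ apart, so this happens for $O(L^3)$ calls. The input of each call is contained in its parent's output. Hence the inputs have total volume $O(ML^4)$, which gives the stated cost.

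Up to the first failure there are at most $e^{2L}$ screenings. The probability of a failure is therefore at most $e^{-L}$. ∎

### 4.6 Proof of Theorem 2.2

Enlarge the given degree bounds so that their product is one, keeping each at most the maximum of $1$ and the largest given bound. Until the last step, $\alpha,\beta,\gamma,\delta$ denote these enlarged bounds. Put
$$a=\beta\gamma=\frac1{\alpha\delta},\qquad L_0=\log\frac{MU}\varepsilon,\qquad \eta=c\Big(\frac{\varepsilon}{MU}\Big)^2,$$
where $c>0$ is a small constant.

**Regularization.** Extend $f$ and $\varphi$ by the value $1$ on $(1,\infty)$. Replace each function $\chi$, with degree bound $d$, by
$$\tilde\chi(t)=\chi(t)^{1-2\eta}\,t^{\eta d}.$$
Its slopes on logarithmic axes lie in $[\eta d,(1-\eta)d]$. For real parameters $s,r$, consider the unnormalized system
$$
x=\frac{\tilde g(BW\tilde f(y))}{\tilde g(e^s)},\qquad y=\frac{\tilde\psi(B^\top N\tilde\varphi(x))}{\tilde\psi(e^r)}. \tag{13}
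$$
Eliminating $y$ gives an order-preserving contraction for $\log x$ in the maximum norm, with constant $(1-\eta)^4$. So (13) has a unique positive solution. It is nonincreasing in $s$ and $r$, and its logarithm is $O(1/\eta)$-Lipschitz in $(s,r)$.

**Reduction to the balance equation.** Put $X=\tilde\varphi(x)$ and $Y=\tilde f(y)$. The node equations become $X=\Phi(BWY)$, where
$$\Phi(t)=\tilde\varphi\big(\tilde g(t)/\tilde g(e^s)\big).$$
The logarithmic slopes of $\Phi$ lie in $[\eta^2a,(1-\eta)^2a]$. They are at most $\eta a$ beyond $e^s$, and $\Phi(e^s)=1$.

For nodes $i$ and hyperedges $e$, define
$$
\theta_i=\frac a{1+a},\qquad \theta_e=\frac1{1+a},\qquad c_{ie}=\nu(i)^{\theta_e}w(e)^{\theta_i},
$$
$$
u_i=\log\nu(i)+\frac{\log X_i}{\theta_i},\qquad u_e=\log w(e)+\frac{\log Y_e}{\theta_e}.
$$
Then $R_i(u)=(BWY)_iX_i^{-1/a}$. So the node equations take the form (2), with
$$\sigma_i(u_i)=\Phi^{-1}(X_i)\,X_i^{-1/a}.$$
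The difference quotients of $\log\sigma_i$ lie between $\Omega(\eta)$ and $O(\eta^{-2})$, and bisection evaluates it to any required accuracy. The hyperedge equations are treated in the same way, with $1/a$ in place of $a$.

We check the bounds on the solution when $|s|,|r|=O(L_0)$. Let $P$ and $P'$ be the positive parts of $\log\max X$ and $\log\max Y$. Then
$$P\le\eta a\,(P'+O(L_0)),\qquad P'\le(\eta/a)(P+O(L_0)),$$
so both are $O(L_0)$. If $X_i\ge1$, then $R_i(u)\le(BWY)_i\le e^{O(L_0)}$. If $X_i\le1$, monotonicity of $\sigma_i$ gives $R_i(u)\le\Phi^{-1}(1)=e^s$. The same argument applies to hyperedges.

Bounding the individual terms of these sums gives
$$|u_i-u_e|=O(L_0)\qquad(i\in e), \tag{14}$$
with a constant independent of $c$. This in turn gives $R(u)\ge e^{-O(L_0)}$. The contraction, started from $x=\mathbf 1$, gives $\|u\|_\infty=O(L_0/\eta)$.

Proposition 4.1 therefore applies with $L$ a large multiple of $L_0$. From $u$ we recover $X$ and $Y$, and then $x$ and $y$ by (13). We can thus compute $\log x$ and $\log y$ to error $\eta^6$.

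**Normalization.** For fixed $r$, the quantity $\log\max x$ decreases in $s$ at rate at least $\eta\beta$. It has a unique zero $s(r)$, which is $O(\eta^{-2})$-Lipschitz in $r$.

Let $q(r)$ be $\log\max y$ at $(s(r),r)$. At this point the largest entry of $B^\top N\tilde\varphi(x)$ lies in $[1/U,MU]$. Hence
$$q(-\log U)\ge0\ge q(\log(MU)),$$
and $|q(r)|=O(L_0)$ between these endpoints. It follows that $s(r)=\log\max BW\tilde f(y)$ has modulus $O(L_0)$ there.

Bisect on $r$ to find an approximate zero of $q$. For each $r$, first bisect on $s$ until $|\log\max x|\le\eta^5$, which determines $q(r)$ to error $O(\eta^3)$. At each step of either search, the computed value is small enough to stop or has the correct sign. The Lipschitz bounds show that $O(L_0^2)$ applications of Proposition 4.1 find $(s,r)$ with
$$|\log\max x|\le\eta,\qquad|\log\max y|\le\eta.$$

**Return to the original functions.** By (14) and connectivity, all entries of $\log X$ and $\log Y$ now have modulus $O(ML_0)$. The same holds for the logarithms of the arguments of $\tilde g$ and $\tilde\psi$, and hence for $\log x$ and $\log y$. At these arguments,
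$$|\log\tilde\chi-\log\chi|=O(\eta ML_0)=O(c\,\varepsilon).$$
Divide the computed $x$ and $y$ by their maxima, and take $\lambda=\tilde g(e^s)$ and $\mu=\tilde\psi(e^r)$. For small enough $c$, this is an $\varepsilon$-solution of (1).

Stop the computation if it exceeds a large constant multiple of its expected cost bound. By a union bound and Markov's inequality, it succeeds with probability at least $1/2$. The output can be checked in $O(M)$ operations, so we repeat until the check is passed. The expected total cost is $M^{1+o(1)}L_0^{O(1)}$, as claimed.

**Error for $\rho<1$.** Let $\alpha,\beta,\gamma,\delta$ again be the true degrees. Let $p$ and $q$ be the logarithms of the entrywise ratios between the returned and exact node and hyperedge scores. By (3),
$$
\operatorname{osc}p\le\alpha\beta\operatorname{osc}q+2\varepsilon,\qquad \operatorname{osc}q\le\gamma\delta\operatorname{osc}p+2\varepsilon .
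$$
Both oscillations are therefore $O(\varepsilon/(1-\rho))$. All four score vectors have maximum one, so $\|p\|_\infty\le\operatorname{osc}p$ and $\|q\|_\infty\le\operatorname{osc}q$. ∎

## References

1. F. Tudisco and D. J. Higham. Node and edge nonlinear eigenvector centrality for hypergraphs. *Commun. Phys.* 4 (2021). arXiv:2101.06215.
2. A. Gautier, F. Tudisco and M. Hein. The Perron–Frobenius theorem for multihomogeneous mappings. *SIAM J. Matrix Anal. Appl.* 40 (2019).
3. S. Lawson, D. Donovan and J. Lefevre. An application of node and edge nonlinear hypergraph centrality to a protein complex hypernetwork. arXiv:2406.01880.
4. A. Ahmadinejad, A. Jambulapati, A. Saberi and A. Sidford. Perron–Frobenius theory in nearly linear time. *SODA* 2019. arXiv:1810.02348.
5. É. Objois and A. Vladu. Approximating $q\to p$ norms of non-negative matrices in nearly-linear time. Preprint, 2025.
6. M. Pirazzini and D. A. Spielman. A fast and accurate algorithm for the $p\to q$ norm of sparse non-negative matrices. arXiv:2611.09601.
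7. M. Ghadiri, H.-A. Nguyen and J. Yang. Entrywise approximation for matrix inversion and linear systems. arXiv:2504.19054.
8. A. Farfan, M. Ghadiri and J. Yang. Entrywise approximate solutions for SDDM systems in almost-linear time. arXiv:2511.16570.
9. A. Condon. The complexity of stochastic games. *Inform. and Comput.* 96 (1992).
10. B. Lemmens and R. Nussbaum. *Nonlinear Perron–Frobenius Theory.* Cambridge University Press, 2012.
11. P. Sittoni and F. Tudisco. Subhomogeneous deep equilibrium models. *ICML* 2024.
12. D. Adil, R. Kyng, R. Peng and S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. *SODA* 2019.
13. M. B. Cohen, A. Mądry, D. Tsipras and A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. *FOCS* 2017.
14. M. Ghaffari and A. Trygub. A near-optimal low-energy deterministic distributed SSSP with ramifications on congestion and APSP. *PODC* 2024.
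15. S. Ishikawa. Fixed points and iteration of a nonexpansive mapping in a Banach space. *Proc. Amer. Math. Soc.* 59 (1976).
16. R. K. Ahuja, D. S. Hochbaum and J. B. Orlin. Solving the convex cost integer dual network flow problem. *Management Sci.* 49 (2003).
17. L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS* 2022.
18. J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. *FOCS* 2023.
19. A. Bernstein, D. Nanongkai and C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. *FOCS* 2022.
20. D. A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal.Appl.* 35 (2014).
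21. D. I. Cartwright and M. J. Field. A refinement of the arithmetic mean–geometric mean inequality. *Proc. Amer. Math. Soc.* 71 (1978).
22. H. Brezis and L. Oswald. Remarks on sublinear elliptic equations. *Nonlinear Anal.* 10 (1986).
23. G. L. Miller, R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. *SPAA* 2013.
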